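# Finite Sample Moments of Polynomial Regression Quantiles and the Least Singular Value of a Random Vandermonde Matrix

Claude

*Autonomous unpublished manuscript*

Let a polynomial of degree $k\geqslant1$ in $d$ variables, which has $s=\binom{k+d}{d}$ coefficients, be fitted by quantile regression to $N\geqslant s$ i.i.d. observations. Assume that the regressor has a density bounded away from $0$ and $\infty$ on a cube, and that the conditional quantile function is bounded. Assume also that the error is independent of the regressor, with a density that is continuous and positive near its quantile. It is proved that the fit has a finite $q$th moment if and only if the error has one and $q<\tau$, where $\tau$ is the lower tail exponent of the least singular value of the multivariate Vandermonde matrix. We show that $\tau=(N-d)/k$ for $N\geqslant\max(d,4)s$, and we find $\tau$ for all $N$ when $d=1$ or $k\leqslant2$. In every case $\tau$ is determined up to a factor $d^2$. Further, for square integrable errors and every degree, the variance is finite exactly when $N\geqslant s+2$ if $d\geqslant2$, and exactly when $N\geqslant2s$ if $d=1$.

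AMS subject classifications: primary 62G08, 60B20; secondary 62G35, 41A05.

Key words and phrases: regression quantiles, bin smoothers, existence of moments, Vandermonde matrix, sublevel sets.

## 1. INTRODUCTION

Suppose that $Y=\theta(X)+\varepsilon$, where $X$ takes values in $R^d$, and the error $\varepsilon$ is independent of $X$ and has $\alpha$th quantile $0$. Chaudhuri [5] estimated $\theta$ and its derivatives by computing a polynomial regression quantile [12] in each of many small bins. He proved that this attains the optimal global rates in probability, with no moment condition on $\varepsilon$. The hardest step of his proof, inequality (5.11) of [5], bounds the second moment of the fit in one bin *after a truncation*. We ask what happens without the truncation. Which moments does the fit have, and how many observations must a bin contain for a given moment to exist?

For a constant fit the answer is classical. If $\varepsilon$ has a moment of some positive order, any given moment of the sample quantile is finite in all large enough samples [3]. In this paper, we show that the situation changes completely when the degree $k$ is positive. The regression quantile then has exactly the same finite moments as the least squares fit. They are limited by the moments of $\varepsilon$, and by the chance that the $N$ design points nearly lie on an algebraic hypersurface of degree $k$. Most of our work goes into computing the exponent $\tau$ of this chance.

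He, Jurečková, Koenker, and Portnoy [11] related the tails of regression estimates to leverage and breakdown when the design is fixed. For random designs, Seifert and Gasser [14] showed that local polynomial least squares with compactly supported weights has infinite variance. Risk bounds for polynomial least squares, such as those of Cohen, Davenport, and Leviatan [7], avoid the difficulty by truncating the fit. The closest earlier work that we know is that of Mourtada [13] on the lower tail of sample covariance matrices. Combined with the inequality of Carbery and Wright [4], it gives $\tau\geqslant N/(3k)$ for $N\geqslant6ks$, where $s$ is the number of coefficients. Conditioning on $s-1$ of the points and using [4] gives $\tau\geqslant(N-s+1)/k$. For $d=1$ the Lagrange formula is available [9], and the value of $\tau$ can be deduced from it. For $d\geqslant2$ the Vandermonde determinant does not factor, and one has to deal with hypersurfaces having arbitrary singularities.

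We obtain the exact exponent in every dimension and degree once $N\geqslant\max(d,4)s$. This covers the bins that are typical for the estimates in [5]. We also obtain lower bounds that do not deteriorate as the degree grows. They show that one observation more than the number of coefficients always suffices for a finite mean. When $d\geqslant2$, two more suffice for a finite variance. In both cases the errors must have the corresponding moment. These are the thresholds of a Gaussian design matrix, for which the exponent is $N-s+1$ [6], although a row of our matrix is a function of only $d$ random variables.

## 2. DESCRIPTION OF THE ESTIMATES AND OF THE TAIL EXPONENT

We follow the notation of [5]. Fix $0<\alpha<1$ and an integer $k\geqslant1$. For a vector $u$ of nonnegative integers, $[u]$ is the sum of its components. Let $A$ be the set of $d$-dimensional $u$ with $[u]\leqslant k$, and write $z(A)=(z^u)_{u\in A}$ for $z\in R^d$. Put

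$$s_j=\binom{j+d}{d},\qquad h_j=\binom{j+d-1}{d-1},\qquad s=s_k.$$

Thus $h_j$ counts the monomials of degree at most $j$ in $d-1$ variables, and

$$s_j=h_0+\cdots+h_j,\qquad jh_j=ds_{j-1}.\tag{2.1}$$

Let $\mathcal P$ be the space of polynomials of degree at most $k$ on $R^d$. The norm $|Q|$ of a polynomial is the Euclidean norm of its coefficients.

Let $C=[-0.5,0.5]^d$. We assume throughout that, in a neighborhood of $C$, the function $\theta$ has derivatives of order $k$ that are Hölder continuous with exponent $\gamma\in(0,1]$. Set $p=k+\gamma$. The data are i.i.d. pairs $(X_i,Y_i)$, $1\leqslant i\leqslant n$, from the model in Section 1.

Divide $C$ into $J_n^d$ cubes $C_{n,r}$ with side $\delta_n=1/J_n$ and centers $x_{n,r}$. Let $N_{n,r}$ be the number of $X_i$ in $C_{n,r}$. When $N_{n,r}\geqslant s$, let $\hat\beta_{n,r}$ minimize

$$\sum_{X_i\in C_{n,r}}H_\alpha\{Y_i-\langle\beta,Z_i(A)\rangle\},\qquad Z_i=(X_i-x_{n,r})/\delta_n,$$

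where $H_\alpha(t)=|t|+(2\alpha-1)t$. Uniqueness is discussed in [5]; to be definite, we take the lexicographically first minimizer.

For $u\in A$, the estimate of $T(\theta)=D^u\theta$ on $C_{n,r}$ is the corresponding derivative of the fitted polynomial. Given an integer $N_0\geqslant s$, let $\hat T_{n,N_0}$ equal this estimate on bins with $N_{n,r}\geqslant N_0$ and equal $0$ on the other bins. The norm of $L_q(C)$ is denoted by $\|\ \|_q$.

Now let $Z_1,\ldots,Z_N$, where $N\geqslant s$, be independent and uniform on $C$. Let $\math{\mathbf Z}$ be the $N\times s$ matrix with rows $Z_i(A)$, and let $\sigma_N$ be its least singular value. Define

$$\tau(N)=\sup\{q\geqslant0:E\sigma_N^{-q}<\infty\},\qquad \nu=N-s+1.$$

The exponent $\tau(N)$ is nondecreasing in $N$. It is unchanged if the uniform density is replaced by a density bounded away from $0$ and $\infty$ on any cube.

## 3. MAIN RESULTS

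The first theorem concerns the design alone.

THEOREM 3.1. *Let $d\geqslant1$, $k\geqslant1$, and $N\geqslant s$.*

(i) *We always have*

$$\min_{1\leqslant m\leqslant k}\frac{\nu+(s_{m-1}-1)/d}{m}\ \leqslant\ \tau(N)\ \leqslant\ \min\left\{\nu,\ \frac{N-d}{k},\ \min_{1\leqslant m\leqslant k}\frac{d(\nu+s_{m-1}-1)}{m}\right\}.$$

*These bounds differ by a factor of at most $d^2$. In particular, $\tau(N)$ is of order $\nu^{1-1/d}+\nu/k$, with constants depending only on $d$.*

(ii) *If $d=1$, or if $N\geqslant\max(d,4)s$, then $\tau(N)=(N-d)/k$.*

(iii) *If $\nu\leqslant(d+1)/2$, then $\tau(N)=\nu$.*

(iv) *If $k\leqslant2$, then $\tau(N)=\min\{\nu,(N-d)/k\}$.*

(v) *We have $\tau(N)>1$ if and only if $N\geqslant s+1$. For $d\geqslant2$, we have $\tau(N)>2$ if and only if $N\geqslant s+2$. For $d=1$, we have $\tau(N)>2$ if and only if $N\geqslant2s$.*

For the estimates we use the two conditions of [5].

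Condition 3.1. In a neighborhood of $C$, the regressor has a continuous and positive density.

Condition 3.2. The error has a density, which is continuous and positive near $0$.

THEOREM 3.2. *Assume Conditions* 3.1 *and* 3.2. *Let $k\geqslant1$ and $q>0$, and let $N\geqslant s$ be a possible value of $N_{n,r}$. Then*

$$E\big(|\hat\beta_{n,r}|^q\mid N_{n,r}=N\big)<\infty$$

*if and only if $E|\varepsilon|^q<\infty$ and $q<\tau(N)$. The same statement holds for the least squares fit.*

THEOREM 3.3. *Assume Conditions* 3.1 *and* 3.2. *Let $k\geqslant1$, $1\leqslant q<\infty$, and $J_n\sim n^{1/(2p+d)}$, and fix $N_0\geqslant s$.*

(i) *If $E|\varepsilon|^q<\infty$ and $q<\tau(N_0)$, then*

$$\big(E\|\hat T_{n,N_0}-T(\theta)\|_q^q\big)^{1/q}=O\big(n^{-(p-[u])/(2p+d)}\big).$$

(ii) *If either requirement in* (i) *fails and $T(\theta)=\theta$, then this expectation is infinite for all large $n$.*

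## 4. DISCUSSION

(1) For $k\geqslant1$, the untruncated form of (5.11) in [5] holds for large $n$ if and only if $E\varepsilon^2<\infty$; see (5.2) below. So the truncation is essential to the absence of moment conditions in that paper. With Cauchy errors, a local linear median has no mean, however many observations the bin contains. When $E\varepsilon^2<\infty$, the mean integrated squared error for $\theta$ either has the optimal order or is eventually infinite. It has the optimal order precisely when $N_0\geqslant s+2$ for $d\geqslant2$, and precisely when $N_0\geqslant2s$ for $d=1$.

(2) The thresholds in Theorem 3.1(v) apply beyond these two estimates. Consider well specified linear regression with Gaussian errors and unrestricted coefficients. Mourtada [13] expressed its minimax quadratic risk as the expected trace of an inverse sample covariance matrix. For polynomial regression on a cube, that expectation is finite exactly when $\tau(N)>2$. Theorem 3.1 therefore gives the smallest sample size at which this minimax risk is finite, for every degree and dimension.

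(3) The three upper bounds in Theorem 3.1(i) come from three ways for a design to degenerate. The points may approach a smooth hypersurface or a multiple hyperplane, or some of them may gather at an $m$-fold point of a hypersurface. For the lower bounds we do not classify singularities. We let $P$ be the polynomial through $s-1$ of the points and look at it near each design point at every scale. If $P$ appears to have multiplicity at least $j$, the perturbations $c\,\partial^jP$ of $P$ change its local shape instead of merely translating it. Here $\partial$ is a generic directional derivative and $c$ is a polynomial in the other variables. Each such perturbation uses up a degree of freedom that could otherwise have accommodated a design point.

Two tools in this argument are borrowed. The local scale defined by Taylor coefficients is that of Arkhipov, Chubarikov, and Karatsuba [1]. Bounding a measure through a Jacobian and a count of preimages is a known device for sublevel sets; see Gressman [10]. Powers of sublevel measures are also integrated by Basu, Guo, Zhang, and Zorin-Kranich [2]. There the coefficients of $P$ carry Lebesgue measure, whereas here they have the law induced by interpolation.

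(4) We have not found the exact exponent when $d\geqslant2$, $k\geqslant3$, and $N$ lies between the ranges in (ii) and (iii) of Theorem 3.1. The formula in (iv) cannot hold there in general, since (i) shows that $\tau(N)$ is of order $\nu^{1-1/d}$ when $k$ is large. Is the exponent in this range always produced by a single singular locus of the nearly interpolating hypersurface?

## 5. PROOFS OF THE THEOREMS IN SECTION 3

The letters $K$ and $c_0$ denote large and small positive constants, which may change from line to line. In the proof of Theorem 3.1 and in the Appendix, they depend only on $d$, $k$, and $N$. There $t$ is small and $\ell=\log(1/t)$.

The main estimate is the following proposition. For each $j=2,\ldots,k$, choose a number $g_j$ and a function $\Delta_j$ of $\xi=(\xi_1,\ldots,\xi_\nu)\in(R^{d-1})^\nu$ in one of two ways.

(a) Take $g_j=h_{j-1}/d$ and $\Delta_j=1$.

(b) Take a positive integer $g_j$ and polynomials $c_1,\ldots,c_{g_j}$ on $R^{d-1}$, of degree at most $j$ and norm at most $1$. They may depend measurably on $\xi$. Set

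$$\Delta_j(\xi)^2=\det\Big(\sum_{i=1}^\nu c_a(\xi_i)c_b(\xi_i)\Big)_{a,b\leqslant g_j}.$$

PROPOSITION 5.1. *Suppose that $\prod_{j=2}^k\Delta_j^{-1/(j-1)}$ is locally integrable. Then, for small $t$,*

$$\Pr(\sigma_N\leqslant t)\leqslant\ell^Kt^{\tau^*},\qquad\text{where }\ \tau^*=\min_{1\leqslant m\leqslant k}\frac{\nu+g_2+\cdots+g_m}{m}.$$

*In particular, $\tau(N)\geqslant\tau^*$.*

The proof is in the Appendix. We also need two facts.

Fact 5.1. We have $E\sigma_N^{-q}<\infty$ if and only if $q<\tau(N)$.

By the theorem of Comte, Lion, and Rolin [8], the volume of the fibers of a bounded semialgebraic family is a polynomial in globally subanalytic functions of the parameter and their logarithms. Such functions of one variable have Puiseux expansions. Hence $\Pr(\sigma_N\leqslant t)\sim c_0t^a\ell^b$ for some $a$ and some integer $b\geqslant0$. This gives $\tau(N)=a$ and $E\sigma_N^{-a}=\infty$.

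For the second fact, let $P(z)$ be the determinant with rows $Z_1(A),\ldots,Z_{s-1}(A),z(A)$, divided by its norm as a polynomial in $z$. This polynomial is defined almost surely, and it vanishes at $Z_1,\ldots,Z_{s-1}$. Let $\phi(t)$ be the volume of $\{z\in C:|P(z)|\leqslant t\}$.

Fact 5.2. We have $\Pr(\sigma_N\leqslant t)\leqslant K\,E\phi(Kt)^\nu$.

To see this, choose the $s-1$ rows of $\mathbf Z$ that span the largest volume $V$. By the Cauchy–Binet formula, $V$ is at least $c_0$ times the product of the $s-1$ largest singular values. Every $s\times s$ minor is at most the product of all $s$ singular values. The normalized polynomial through the chosen points takes values of the form $\pm(\text{minor})/V$ at the other points, and these are at most $K\sigma_N$ in modulus. The fact follows by summing over the choices of rows.

*Proof of Theorem* 3.1. We begin with the upper bounds in (i).

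The $s\times s$ Vandermonde determinant is antisymmetric in its points, so it takes both signs on $C^s$. Pass from a generic configuration with one sign to a generic configuration with the other, moving one point at a time. At some step the sign changes. Hence, on an open set of $(Z_1,\ldots,Z_{s-1})$, the polynomial $P$ exceeds $c_0$ on one fixed ball in $C$ and is below $-c_0$ on another. Integrating along parallel segments between the balls gives $\phi(t)\geqslant c_0t$. Thus $\Pr(\sigma_N\leqslant Kt)\geqslant c_0t^\nu$.

Next, with probability at least $c_0t^{(N-d)/k}$, all the points lie within $t^{1/k}$ of a hyperplane through $Z_1,\ldots,Z_d$. The $k$th power of the equation of this hyperplane shows that $\sigma_N\leqslant Kt$.

Finally, let $1\leqslant m\leqslant k$. There is a polynomial of norm $1$ that vanishes to order $m$ at $Z_1$ and also vanishes at $s-s_{m-1}-1$ further design points. If the remaining $\nu+s_{m-1}-1$ points lie within $t^{1/m}$ of $Z_1$, then $\sigma_N\leqslant Kt$. This has probability at least $c_0t^{d(\nu+s_{m-1}-1)/m}$.

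The lower bound in (i) is Proposition 5.1 with choice (a) for every $j$, because $h_1+\cdots+h_{m-1}=s_{m-1}-1$. Both bounds are comparable to $\min_{1\leqslant m\leqslant k}(\nu+m^d)/m$, which has the stated order.

(ii) When $d=1$, both bounds in (i) equal $(N-1)/k$. So let $d\geqslant2$ and $N\geqslant\max(d,4)s$. For every $j$, use choice (b) with all the monomials of degree at most $j$. Then $g_j=h_j$.

Let $\sigma^{(j)}$ be the least singular value of the Vandermonde matrix of degree $j$ at $\xi_1,\ldots,\xi_\nu$. We have $\Delta_j\geqslant(\sigma^{(j)})^{h_j}$. By (i) in dimension $d-1$, the function $(\sigma^{(j)})^{-q}$ is locally integrable for $q<(\nu-h_k+1)/j$. Since

$$\sum_{j=2}^k\frac{jh_j}{j-1}<2s<\nu-h_k+1,$$

Hölder's inequality gives the integrability required in Proposition 5.1. By (2.1), $kh_k\leqslant d(s-1)\leqslant N-d$. Therefore

$$\nu+h_2+\cdots+h_m=N-d-\sum_{j=m+1}^kh_j\geqslant N-d-(k-m)h_k\geqslant\frac{m(N-d)}{k},$$

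and so $\tau(N)\geqslant(N-d)/k$.

(iii) Since $s_{m-1}-1\geqslant d(m-1)$, part (i) gives

$$\tau(N)\geqslant1+(\nu-1)/k.\tag{5.1}$$

This settles $\nu=1$. Suppose that $2\leqslant\nu\leqslant(d+1)/2$, which forces $\nu\leqslant d-1$. For $j\geqslant3$ use (a), for which $g_j\geqslant h_2/d=(d+1)/2\geqslant\nu$.

For $j=2$ use (b) with $\nu$ affine functions whose coefficient vectors form an orthonormal basis for the span of the vectors $(1,\xi_i)$. Then $g_2=\nu$. Locally, $\Delta_2$ is at least a constant times the product over $i\geqslant2$ of the distance from $\xi_i$ to the affine span of its predecessors. Each of these spans has codimension at least $d+1-\nu\geqslant2$. Hence $1/\Delta_2$ is locally integrable, and $\tau^*=\nu$.

(iv) If $k=1$, then $\phi(t)\leqslant Kt$, and Fact 5.2 gives $\Pr(\sigma_N\leqslant t)\leqslant Kt^{N-d}$.

If $k=2$, write $P(z)$ as a quadratic form in $(1,z)$. Its largest absolute eigenvalue is bounded away from $0$. Let $\lambda$ be the second largest. Up to a constant factor, $\phi(t)$ is at most the volume of the part of a fixed ball in $R^{d+1}$ on which the form is at most $4t$ in modulus. Integrating first over the leading one or two principal coordinates gives

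$$\phi(t)\leqslant K\ell\,t\,\{\max(\lambda,t)\}^{-1/2}.$$

If $\lambda\leqslant a^2$, the equations $P(Z_i)=0$ force the leading principal coordinate to be at most $Ka$ in modulus at $Z_1,\ldots,Z_{s-1}$. By the case $k=1$, this has probability at most $Ka^{s-1-d}$. Summing over dyadic $a$ between $\sqrt t$ and $K$, we obtain

$$E\phi(t)^\nu\leqslant\ell^K\big(t^\nu+t^{(N-d)/2}\big).$$

Fact 5.2 completes the proof of (iv).

(v) The first assertion follows from (5.1) and $\tau(N)\leqslant\nu$. The assertion for $d=1$ follows from (ii). For $d\geqslant2$, it remains to show that $\tau(N)>2$ when $\nu=3$.

For $j=2$ use (b) with the constant $1$ and the first coordinate. Then $g_2=2$, and $\Delta_2^2$ is the sum of the squared pairwise differences of three real numbers. So $1/\Delta_2$ is locally integrable. For $j\geqslant3$ use (a), for which $g_j\geqslant j/2$. The sums $\nu+g_2+\cdots+g_m$ are then at least $3,\ 5,\ 6.5,\ 8.5,\ 11,\ldots$, and all later increments are at least $3$. Thus $\tau^*\geqslant17/8$. ∎

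*Proof of Theorem* 3.2. Condition on the indices of the observations in the bin, and relabel them $1,\ldots,N$. The $Z_i$ are then i.i.d. with a density bounded away from $0$ and $\infty$ on $C$, uniformly in $n$ and $r$. They are independent of the errors.

Put $\alpha_0=\min(\alpha,1-\alpha)$, so that $2\alpha_0|x|\leqslant H_\alpha(x)\leqslant2|x|$. Comparing the minimizer with $\beta=0$ gives

$$|\hat\beta_{n,r}|\leqslant(1+1/\alpha_0)\,\sigma_N^{-1}\sum_{i=1}^N|Y_i|.$$

Since $\theta$ is bounded on $C$, the two conditions are sufficient.

For necessity, choose $a>0$ such that the error density is at least $c_0$ on $[-2a,2a]$. Given the design, choose $b$ with $|b|=a/\sigma_N$ and $|\mathbf Zb|=a$. Adding $\mathbf Zb$ to the error vector adds $b$ to the estimate. So, for each $x\in[-a,a]^N$, at least one of the error vectors $x$ and $x+\mathbf Zb$ gives an estimate of norm at least $|b|/2$. It follows that

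$$\Pr\{|\hat\beta_{n,r}|\geqslant a/(2\sigma_N)\mid\mathbf Z\}\geqslant\tfrac12(2ac_0)^N.$$

By Fact 5.1, $q<\tau(N)$ is necessary.

The other necessary condition comes from leverage, as in [11]. With positive probability, the first coordinate of $Z_1$ exceeds $1/4$ while those of $Z_2,\ldots,Z_N$ are below $\alpha_0/(4N)$ in modulus. On this event the fit passes through the first observation. Otherwise, a small change in the coefficient of the first coordinate would reduce the first term of the criterion by more than it increases the others. Thus $|\hat\beta_{n,r}|\geqslant c_0|Y_1|$ on an event of positive probability that is independent of $\varepsilon_1$. Hence $E|\varepsilon|^q<\infty$ is necessary.

For least squares, the first two arguments apply in the same way. In place of the third, note that the estimate is linear in $Y_1$ with a nonzero coefficient. ∎

*Proof of Theorem* 3.3. For large $n$, a given bin contains exactly $N_0$ observations with positive probability. All norms on $\mathcal P$ are equivalent, so (ii) follows from Theorem 3.2.

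For (i), condition as before on $N\geqslant N_0$ observations lying in the bin. The constants below do not depend on $N$, $n$, or $r$. Let $\beta_{n,r}$ contain the rescaled Taylor coefficients of $\theta$ at $x_{n,r}$. Put

$$b=\hat\beta_{n,r}-\beta_{n,r},\qquad e_i=Y_i-\langle\beta_{n,r},Z_i(A)\rangle,$$

so that $|e_i-\varepsilon_i|\leqslant K\delta_n^p$. For a unit vector $v$ and $y>0$, set

$$G_i(v,y)=\langle v,Z_i(A)\rangle\,\big[I\{e_i\leqslant y\langle v,Z_i(A)\rangle\}-\alpha\big].$$

Conditions 3.1 and 3.2 provide $y_0>0$ such that $EG_i(v,y)\geqslant c_0y-K\delta_n^p$ for $y\leqslant y_0$ and large $n$. By convexity of the criterion, $\sum_iG_i(b/|b|,y)\leqslant0$ whenever $y<|b|$. Consequently

$$\min(|b|,y_0)\leqslant K(\Gamma+\delta_n^p),\qquad\text{where }\ \Gamma=\sup_{v,y}\Big|N^{-1}\sum_i\{G_i(v,y)-EG_i(v,y)\}\Big|.$$

The $G_i$ are bounded combinations of fixed bounded functions and indicators of half-spaces. The maximal inequality for VC classes [16, Section 2.14] gives $E\Gamma\leqslant KN^{-1/2}$. The bounded differences inequality then gives $\Pr(\Gamma>x)\leqslant K\exp(-c_0Nx^2)$.

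For large $n$, the event $|b|>y_0$ implies $\Gamma\geqslant c_0$. Altering $N_0+1$ observations changes $\Gamma$ by at most $K/N$. So the event has conditional probability at most $K\exp(-c_0N)$, given observations $1,\ldots,N_0$ and any one further observation.

As in the preceding proof, $|b|\leqslant K\sigma_{N_0}^{-1}\sum_i|e_i|$, where $\sigma_{N_0}$ is computed from the first $N_0$ points. Treating each summand separately, we get

$$E\big[|b|^qI\{|b|>y_0\}\big]\leqslant KN^q\exp(-c_0N)\,E(1+|\varepsilon|)^q\,E\sigma_{N_0}^{-q}.$$

Therefore

$$E\big(|\hat\beta_{n,r}-\beta_{n,r}|^q\mid N_{n,r}=N\big)\leqslant K(N^{-1/2}+\delta_n^p)^q\qquad(N\geqslant N_0).\tag{5.2}$$

On such a bin, the error of $\hat T_{n,N_0}$ is at most $K\delta_n^{-[u]}(|b|+\delta_n^p)$. On a discarded bin it is bounded. The count $N_{n,r}$ is binomial with mean of order $\delta_n^{-2p}$, and it falls below half of its mean with probability at most $\exp(-c_0\delta_n^{-2p})$. Averaging (5.2) over $N_{n,r}$ and over the bins proves (i). ∎

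## APPENDIX

We prove Proposition 5.1 in five steps. By Fact 5.2, it is enough to show that $E\phi(t)^\nu\leqslant\ell^Kt^{\tau^*}$.

**Step 1.** For $z\in C$ with $|P(z)|\leqslant t$, let $a_j(z)$ be the supremum norm, on the unit sphere, of the homogeneous part of degree $j$ of $P(z+\cdot)$. For real $\rho$, define

$$M_z(\rho)=\max_{1\leqslant j\leqslant k}a_j(z)e^{-j\rho}.$$

Since $|P|=1$ and $t$ is small, $c_0\leqslant M_z(0)\leqslant K$. The maximizing index $m_z(\rho)$ is unique except at fewer than $k$ breakpoints. It is nonincreasing, and $(\log M_z)'=-m_z$.

Consider the interval of $\rho\geqslant0$ on which $M_z(\rho)\geqslant t$. Let $R_j$ be the integer part of the length of the portion on which $m_z\geqslant j$. We call $(R_1,\ldots,R_k)$ the *profile* of $z$. It satisfies

$$R_1\geqslant\cdots\geqslant R_k\geqslant0,\qquad R_1+\cdots+R_k=\ell+O(1).\tag{A.1}$$

There are at most $K\ell^k$ profiles. At the cost of a factor $\ell^K$, we may therefore replace $\phi(t)$ by the volume of the set of points with one fixed profile. The $\nu$th moment of that volume is the measure of a set of configurations $(z_1,\ldots,z_N)\in C^N$. In these configurations, $P$ is the polynomial through the first $s-1$ points. The last $\nu$ points satisfy $|P(z_i)|\leqslant t$ and have the fixed profile. We call these $\nu$ points *marked*. Write $M_i$ and $m_i$ for the functions attached to $z_i$, $1\leqslant i\leqslant N$.

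For any $Nk$ nonzero forms of degree at most $k$, there is a unit vector at which none of them vanishes. By compactness, there is a fixed finite set of unit vectors with the following property. For any such family, some vector in the set gives each form a modulus of at least $c_0$ times its supremum norm. Apply this to the homogeneous parts of $P$ at the $z_i$, and split the configurations according to the vector obtained.

Fix one of the resulting sets $\mathcal E$, and rotate the coordinates so that its vector $\mathbf e$ lies along the first axis. Write $z=(y,z')$ and $\partial=\partial/\partial y$. Until the last step we hold $z_1',\ldots,z_N'$ fixed, with all $\Delta_j>0$ at the marked $z_i'$. Only $\mathbf y=(y_1,\ldots,y_N)$ varies, and it does so in a bounded set.

**Step 2.** The Taylor coefficients $b_{i,u}=D^uP(z_i)/u!$ are bounded semialgebraic functions of the configuration. They are smooth wherever $P$ is defined. Consider the map

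$$G(\mathbf y)=\Big(\mathbf y,\ \big(\operatorname{arsinh}(b_{i,u}/t^k)\big)_{i\leqslant N,\,u\in A}\Big),$$

and its Jacobian $\mathcal J=\det(DG^{\mathrm T}DG)^{1/2}$.

By the Cauchy–Binet formula, $\mathcal J$ is at most the sum of the moduli of the $N\times N$ minors of $DG$. Each minor is the Jacobian of a map into a cube of side $K\ell$. Points where the minor is nonzero are isolated in their fibers. The function $\operatorname{arsinh}$ is injective, so these fibers belong to a fixed semialgebraic family. In such a family, the number of isolated points of a fiber is uniformly bounded [15, Chapter 3]. The area formula now gives

$$\int\mathcal J\,d\mathbf y\leqslant K\ell^N.\tag{A.2}$$

We next bound $\mathcal J$ from below at a fixed configuration in $\mathcal E$. For $Q\in\mathcal P$, define

$$(L_{i,\rho}Q)(\zeta)=\frac{Q(z_i+e^{-\rho}\zeta)}{M_i(\rho)},\qquad L_\rho Q=(L_{i,\rho}Q)_{i\leqslant N}\in\mathcal P^N.$$

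Give the coordinate of $\mathcal P^N$ belonging to point $i$ and monomial $\zeta^u$ the *depth* $m_i(\rho)-[u]$. Let $\Lambda_\rho$ be the diagonal matrix of depths. Away from breakpoints,

$$\frac{d}{d\rho}L_\rho=\Lambda_\rho L_\rho.\tag{A.3}$$

Let $S_\rho$ be the projection onto the coordinates of depth at least $2$. Let $\Pi_\rho$ be the orthogonal projection onto the $s$-dimensional space $L_\rho\mathcal P$. Put $\psi(\rho)=\operatorname{tr}(\Pi_\rho S_\rho)$.

Call $\rho\in[0,R_1]$ *regular* if its distance from $0$, from $R_1$, and from every breakpoint of every $m_i$ is at least $\log\ell$. The other values in $[0,R_1]$ have measure at most $K_1\log\ell$, for a constant $K_1$. At a regular $\rho$,

$$L_{i,\rho}P=F_i+O(1/\ell)\qquad(1\leqslant i\leqslant N),\tag{A.4}$$

where $F_i$ is a form of degree $m_i(\rho)\geqslant1$ with supremum norm $1$ and $|F_i(\mathbf e)|\geqslant c_0$. Indeed, the other nonconstant homogeneous parts are smaller by a factor of at least $\ell$. The constant term vanishes at an unmarked point. At a marked point it is $O(1/\ell)$, because $t\leqslant M_i(R_1)\leqslant M_i(\rho)/\ell$.

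**Step 3.** We show that

$$\log\mathcal J\geqslant\nu R_1+\int_0^{R_1}\psi(\rho)\,d\rho-K\log\ell.\tag{A.5}$$

Write the singular values of $DG$ as $e^{\omega_1},\ldots,e^{\omega_N}$. All $\omega_l$ are nonnegative, since $G$ includes $\mathbf y$. If $\kappa(\rho)$ counts those exceeding $\rho$, then $\log\mathcal J=\int_0^\infty\kappa(\rho)\,d\rho$.

For $v\in R^N$, let $Q_v\in\mathcal P$ be the derivative of $P$ with respect to $\mathbf y$ in the direction $v$. The corresponding derivative of $b_{i,u}$ is $D^u(Q_v+v_i\partial P)(z_i)/u!$. By the definition of $G$, its modulus is at most $|DG\,v|(|b_{i,u}|+t^k)$. For $0\leqslant\rho\leqslant R_1$, we have $|L_{i,\rho}P|\leqslant K$ and $M_i(\rho)\geqslant c_0t^k$. Hence

$$|L_{i,\rho}(Q_v+v_i\partial P)|\leqslant K|DG\,v|.\tag{A.6}$$

Let $\rho$ be regular. There is a subspace $U\subset R^N$ of dimension $N-\kappa(\rho-\log\ell)$ on which $|DG\,v|\leqslant e^\rho|v|/\ell$. Note that $e^{-\rho}L_{i,\rho}\partial P=\partial L_{i,\rho}P$. For real $a$ and $v\in U$, relations (A.4) and (A.6) therefore give

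$$L_\rho(aP-e^{-\rho}Q_v)=(aF_i+v_i\partial F_i)_{i\leqslant N}+O\{(|a|+|v|)/\ell\}.$$

The main term has norm at least $c_0(|a|+|v|)$ and involves only depths $0$ and $1$. So $L_\rho\mathcal P$ has a subspace of dimension $\dim U+1$ on which $S_\rho$ has norm $O(1/\ell)$. It follows that

$$\psi(\rho)\leqslant s-\dim U-1+K/\ell=\kappa(\rho-\log\ell)-\nu+K/\ell.$$

Integrating over the regular values, and using $R_1\leqslant K\ell$ and $\psi\leqslant s$, proves (A.5).

**Step 4.** We show that

$$\int_0^{R_1}\psi(\rho)\,d\rho\geqslant\sum_{j=2}^k\Big(g_jR_j+\frac{\log\Delta_j}{j-1}\Big)-K\log\ell.\tag{A.7}$$

Let $j^*$ be the largest index with $R_{j^*}>2K_1\log\ell$. The $\Delta_j$ are bounded above, so the terms with $j>j^*$ can be absorbed in $K\log\ell$. For $2\leqslant j\leqslant j^*$, choose a regular $\rho_j<R_j$ with $\rho_j\geqslant R_j-K\log\ell$. Every marked point has $m_i(\rho_j)\geqslant j$.

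For each such $j$, we specify a list $\mathcal C_j$ of $n_j$ linearly independent polynomials in $z'$. Under choice (b), it is the list that defines $\Delta_j$. Under choice (a), it consists of the monomials $(z'-z_N')^u$ with $[u]\leqslant j-2$. Define $V_1=\{0\}$ and

$$V_j=V_{j-1}+\operatorname{span}\{c\,\partial^jP:c\in\mathcal C_j\}.$$

These are subspaces of $\mathcal P$, since each $c\in\mathcal C_j$ has degree at most $j$.

We need the following local property. Let $\rho$ be regular and $m_i(\rho)\geqslant j$. Let $Q=\sum_{l=2}^jc_l\,\partial^lP$, where $c_l$ is a polynomial in $z'$ of degree at most $l$. Put $\tilde c_l(\zeta')=e^{l\rho}c_l(z_i'+e^{-\rho}\zeta')$. By (A.4),

$$L_{i,\rho}Q=\sum_{l=2}^j\tilde c_l\,\partial^lF_i+O\Big(\sum_l|\tilde c_l|/\ell\Big).$$

As a polynomial in the first variable, $\partial^lF_i$ has degree exactly $m_i-l$ and a nonzero constant leading coefficient. So the map from $(\tilde c_l)$ to the main term is injective. The admissible forms $F_i$ make up a compact set, and therefore

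$$|L_{i,\rho}Q|\geqslant c_0\sum_{l=2}^j|\tilde c_l|.\tag{A.8}$$

Moreover, the main term contains no monomial of degree below $m_i-j$.

This has two consequences. First, (A.8) at a marked point shows that $\dim V_j-\dim V_{j-1}=n_j$. Second, at every regular $\rho$, the coordinates of depth greater than $j$ of a unit vector in $L_\rho V_j$ are $O(1/\ell)$. For points with $m_i>j$ this has just been shown, and the other points have no such coordinates.

Let $\Pi_{j,\rho}$ be the orthogonal projection onto the orthogonal complement of $L_\rho V_{j-1}$ in $L_\rho V_j$. The ranges of these projections are mutually orthogonal subspaces of $L_\rho\mathcal P$. Thus, with $\psi_j(\rho)=\operatorname{tr}(\Pi_{j,\rho}S_\rho)\geqslant0$, we have $\psi\geqslant\sum_j\psi_j$.

Let $\Phi_j(\rho)$ be the logarithm of the $n_j$-dimensional volume spanned by the vectors $\Pi_{j,\rho}L_\rho(c\,\partial^jP)$, $c\in\mathcal C_j$. It is the difference between the logarithmic volumes of the images of fixed bases of $V_j$ and $V_{j-1}$. If a matrix $B$ of full column rank satisfies $B'=\Lambda B$, then

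$$\big(\tfrac12\log\det B^{\mathrm T}B\big)'=\operatorname{tr}\{B(B^{\mathrm T}B)^{-1}B^{\mathrm T}\Lambda\}.$$

By (A.3), the continuous function $\Phi_j$ therefore has derivative $\operatorname{tr}(\Pi_{j,\rho}\Lambda_\rho)$ away from breakpoints. This derivative is always bounded by $K$. At a regular $\rho$, depths greater than $j$ contribute $O(1/\ell)$ to it, so

$$\Phi_j'(\rho)\leqslant n_j+(j-1)\psi_j(\rho)+K/\ell.$$

Also $\Phi_j(0)\leqslant K$. Integration gives

$$\Phi_j(\rho_j)\leqslant n_j\rho_j+(j-1)\int_0^{R_1}\psi_j(\rho)\,d\rho+K\log\ell.\tag{A.9}$$

On the other hand, apply (A.8) at the marked points with $\rho=\rho_j$. For $c$ in the span of $\mathcal C_j$, it shows that the distance from $L_{\rho_j}(c\,\partial^jP)$ to $L_{\rho_j}V_{j-1}$ is at least $c_0e^{j\rho_j}|c|_*$, where

$$|c|_*^2=\sum_{i\text{ marked}}|c(z_i'+e^{-\rho_j}\,\cdot)|^2.$$

Let $\Omega_j$ be the volume spanned by $\mathcal C_j$ in this Euclidean norm. Then $\Phi_j(\rho_j)\geqslant jn_j\rho_j+\log\Omega_j-K$. Together with (A.9), this yields

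$$\int_0^{R_1}\psi_j(\rho)\,d\rho\geqslant n_j\rho_j+\frac{\log\Omega_j}{j-1}-K\log\ell.\tag{A.10}$$

Under choice (b), retaining only the constant terms in $|c|_*$ gives $\Omega_j\geqslant\Delta_j$. Under choice (a), retaining only the point $z_N$ gives $\log\Omega_j\geqslant-\rho_j\sum_{[u]\leqslant j-2}[u]$. In that case the first two terms on the right of (A.10) add up to at least

$$\frac{\rho_j}{j-1}\sum_{[u]\leqslant j-2}(j-1-[u])=\frac{\rho_j(h_0+\cdots+h_{j-2})}{j-1}=\frac{h_{j-1}}{d}\,\rho_j,$$

by (2.1). Summing over $j$ proves (A.7).

**Step 5.** Put $R_{k+1}=0$. By summation by parts and (A.1),

$$\nu R_1+\sum_{j=2}^kg_jR_j=\sum_{m=1}^k(\nu+g_2+\cdots+g_m)(R_m-R_{m+1})\geqslant\tau^*\sum_{j=1}^kR_j\geqslant\tau^*\ell-K.$$

Hence (A.5) and (A.7) show that, throughout $\mathcal E$,

$$\mathcal J\geqslant\ell^{-K}t^{-\tau^*}\prod_{j=2}^k\Delta_j^{1/(j-1)}.$$

The right side does not involve $\mathbf y$. By (A.2), the section of $\mathcal E$ at fixed $z_1',\ldots,z_N'$ has measure at most $\ell^Kt^{\tau^*}\prod_j\Delta_j^{-1/(j-1)}$. We integrate over the $z_i'$, which range over a bounded set, and then sum over the profiles and directions of Step 1. This gives $E\phi(t)^\nu\leqslant\ell^Kt^{\tau^*}$ and proves Proposition 5.1. ∎
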